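\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{Quantum leverage score sampling in batches and its application}
\author{Claude}
\date{Autonomous unpublished manuscript}

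\begin{document}
\maketitle

\begin{abstract}
Randomized matrix algorithms use leverage score samples in large batches. For a block-encoded $n\times d$ matrix of rank $r$ and condition parameter $\kappa$, Shao's quantum algorithm spends $\tO(\kappa\sqrt{\min(n,d)/r})$ queries on each sample and $\tO(\kappa/\eps)$ queries on each score. We show that a batch is polynomially cheaper. For every rank, $q$ independent row samples take $\tO(\kappa\sqrt{qn})$ queries, and $\tO(\kappa(\sqrt{q\min(n,d)}+q))$ suffice if the probabilities may be off by a constant factor. All $n$ row scores can be estimated to Shao's accuracy with $\tO(\kappa\sqrt{rn}/\eps)$ queries instead of $\tO(\kappa n/\eps)$. We prove matching lower bounds for estimation and for constant-factor sampling with $q\le n$, and for exact sampling when $n=O(d)$. As an application, the query cost of selecting rows for least squares drops from $\tO(\kappa r\sqrt n/\eps^{1.5})$ to $\tO(\kappa\sqrt{rn/\eps})$.
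\end{abstract}

\section{Introduction}

The leverage scores of a matrix are the diagonal entries of the projector onto its column space. Keeping a few rows, drawn with probabilities proportional to these scores, is a standard way to shrink a regression or spectral approximation problem \cite{DMMS,DMMW,Woodruff}. For a matrix of rank $r$, such applications draw about $r/\eps$ or $r/\eps^2$ rows, and they need a score for each row in order to rescale it. Classical algorithms first approximate all the scores, which requires reading the matrix \cite{CW}.

Shao \cite{Shao} showed that a quantum computer with a block-encoding of the matrix can draw a sample without computing any score, and can estimate a single score on demand. Each sample and each score is paid for separately. In this paper we show how to share the work between them.

\subsection{Main result}

Let $A\in\R^{n\times d}$ have rank $r\ge1$, smallest nonzero singular value $\sigma_r$, and row leverage scores $\ell_1,\dots,\ell_n$. Write $p_j=\ell_j/r$ and $N=\min(n,d)$. We are given a block-encoding of $A/\alpha$ and a number $\kappa\ge\alpha/\sigma_r$. The main theorem of \cite{Shao} gives
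\begin{itemize}
\item a state whose measurement is a sample from $p$, with $\tO(\kappa\sqrt{N/r})$ queries;
\item for one given $j$, with $\tO(\kappa/\eps)$ queries, a number $\tilde\ell_j$ such that
\begin{equation}\label{eq:accuracy}
|\tilde\ell_j-\ell_j|\le\eps\sqrt{\ell_j}+\eps^2 .
\end{equation}
\end{itemize}
For a single sample the first bound is optimal up to logarithms \cite{AM}. Neither bound remains optimal under repetition.

\begin{thm}[Informal version of Theorem \ref{thm:main}]
A quantum algorithm can produce
\begin{enumerate}
\item $q$ independent samples from $p$, with $\tO(\kappa\sqrt{qn})$ queries;
\item $q$ independent samples from a distribution within a factor $1\pm\eta$ of $p$ in every entry, with $\tO(\kappa(\sqrt{qN}/\eta+q))$ queries;
\item estimates satisfying \eqref{eq:accuracy} for all $j$, with $\tO(\kappa(\sqrt{rN}+\min\{\sqrt{rn}/\eps,\,r/\eps^2\}))$ queries.
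\end{enumerate}
\end{thm}

Column scores are handled by transposing $A$. For a square matrix, the gain over \cite{Shao} is a factor $\sqrt{q/r}$ for sampling and at least $\sqrt{n/r}$ for estimation. For example, if $d=q=n$ and $r=\sqrt n$, the sampling cost falls from $\tO(\kappa n^{5/4})$ to $\tO(\kappa n)$. Table \ref{tab} compares these bounds with our lower bounds. One case is not settled: for exact samples from a tall matrix, a gap remains when $r\ll d\ll n$ and $r\ll q\ll n$. Also, our outputs are classical, and we make no claim about preparing $q$ copies of Shao's state.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
{\bf Task} & {\bf Repeating \cite{Shao}} & {\bf Theorem \ref{thm:main}} & {\bf Optimal (Prop.~\ref{prop:lower}) if}\\\hline
$q$ exact samples & $q\sqrt{N/r}$ & $\sqrt{qn}$ & $n=O(d)$ or $q\ge n$\\\hline
$q$ samples, $\eta=1/2$ & $q\sqrt{N/r}$ & $\sqrt{qN}+q$ & $q\le n$\\\hline
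All row scores & $n/\eps$ & $\sqrt{rN}+\min\{\sqrt{rn}/\eps,\,r/\eps^2\}$ & $\eps\le1/5$\\\hline
\end{tabular}
\caption{Query counts for $q\ge r$ and $r\le n/2$. The common factor $\kappa$ and logarithms are omitted. The lower bounds include the factor $\kappa$.}
\label{tab}
\end{table}

The main idea is as follows. The factor $\sqrt{N/r}$ in \cite{Shao} is the cost of getting into the column space, and it is paid again after every measurement. We instead prepare the antisymmetric state of $r$ particles that occupies the whole column space. Let $\Pi$ be the projector onto that space, and let $D_x$ be diagonal with entries $x_j$. Applying $e^{i\Pi D_x\Pi}$ to every particle multiplies this state by
\[
\det e^{i\Pi D_x\Pi}=e^{i\sum_jx_j\ell_j}.
\]
The phase is exactly linear in $x$. A Fourier transform over $x$ therefore returns all the scores at once, with \emph{independent} Gaussian errors. Since the errors are independent and have mean zero, readings of constant relative accuracy can be converted into exact independent samples.

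The same procedure supplies the weights needed for regression.

\begin{thm}[Informal version of Theorem \ref{thm:app}]
With $\tO(\kappa\sqrt{rn/\eps})$ queries one can select and rescale $\tO(r/\eps)$ rows so that solving the least squares problem on these rows gives a $(1+\eps)$-approximate solution of $\min_x\|Ax-b\|^2$.
\end{thm}

The corresponding term in the least squares algorithm of \cite{Shao} is $\tO(\kappa r\sqrt n/\eps^{1.5})$.

\subsection{Related works in the quantum case}

Quantum algorithms for leverage scores go back to Prakash \cite{Prakash} and Liu and Zhang \cite{LZ}, whose bounds were improved in \cite{Shao}. Arihara and Murao \cite{AM} proved a search lower bound for block-encodings which shows that one sample needs the product of $\kappa$ and $\sqrt{N/r}$. If an oracle returns the probabilities themselves, $q$ samples cost $O(\sqrt{qn})$ calls \cite{HRRS,Hamoudi}. We reach the same count without such an oracle. Hao, Li, Liu and Zhan \cite{HLLZ} prepare $q\le n$ copies of a pure state in $\C^n$ with $O(\sqrt{qn})$ reflections about it, and prove a matching lower bound for $q=o(n)$. This covers our sampling problem in that range when $A$ is a projector of rank one. Our approximate sampler follows their plan of first learning a good starting vector.

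For estimation, multidimensional amplitude estimation \cite{vA} and tomography with state preparation unitaries \cite{ACGN} can be applied to Shao's state. They pay $\sqrt{N/r}$ for every preparation. For instance, additive error $\lambda$ in all scores then costs $\tO(\kappa\sqrt{rN}/\lambda)$, compared with $\tO(\kappa(\sqrt{rN}+r/\lambda))$ in Lemma \ref{lem:heavy}. Chen, Gily\'en and de Wolf \cite{CGW} learn the entire projector, using $\tO(nr)$ reflections at constant accuracy.

Apers and Gribling \cite{AG} obtain $\eta$-spectral approximations and leverage scores from $\tO(\sqrt{nd}/\eta)$ row queries, with no condition number. This was applied to regression in \cite{SYZ}, and amortized leverage score sampling for graphs appears in \cite{HTS}. A row query returns an entire row in binary, which a block-encoding does not provide, so those results and ours are incomparable.

We borrow several tools. Agerskov and Splittorff \cite{AS} read the determinant of a unitary as a phase on the totally antisymmetric state. Recovering a linear phase by a Fourier transform is Jordan's algorithm \cite{Jordan}, and Gaussian windows are used for phase estimation in \cite{CGW}. Wada and Yoshioka \cite{WY} use multidimensional phase kickback from a reusable ground state. Repeated halving of a set of rows is used in \cite{CLMMPS,AG}. Our lower bounds purify the input as in \cite{Zhandry,HLLZ}. The new ingredients are the cheap preparation and filtering of an antisymmetric state on an unknown subspace, the resulting readout bound (Proposition \ref{prop:read}), and its conversion into exact samples.

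\subsection{Outline of this paper}

Section \ref{sec:prelim} fixes the model and collects tools. Section \ref{sec:main} proves the main theorem, Section \ref{sec:app} applies it to regression, and Section \ref{sec:lower} proves the lower bounds.

{\bf Notation.} We write $[n]=\{1,\dots,n\}$, $e_j$ for a standard basis vector, $\|X\|$ and $\|X\|_F$ for the operator and Frobenius norms, and $|X|=(X^\dagger X)^{1/2}$. The Gaussian law is $\cN(\mu,\Sigma)$, and $C$ denotes a sufficiently large absolute constant. The notation $\tO$ hides powers of logarithms of all parameters, including the inverse failure probability $1/\delta$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Some tools from quantum computing}

\begin{defn}[Block-encoding \cite{GSLW}]
A circuit block-encodes a possibly rectangular matrix $X$ if $X$ is the top-left block of its unitary. A query is a controlled use of the given block-encoding of $A/\alpha$ or of its inverse.
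\end{defn}

Running a block-encoding of $X$ and testing whether the output ancillas are zero is a measurement with Kraus operators $X$ (success) and $G$ (failure), where $X^\dagger X+G^\dagger G=I$. Products, adjoints, and diagonal matrices with computable entries in $[-1,1]$ have standard block-encodings.

\begin{lem}[\cite{GSLW}, Corollary 18 and Theorems 26, 30, 58]\label{lem:qsvt}
Given a block-encoding of $X$ with singular value decomposition $\sum_i\sigma_iu_iv_i^\dagger$, $\sigma_i>0$, the following can be block-encoded to error $\xi$.
\begin{enumerate}
\item[(a)] $P(|X|)$ for an even, or $\sum_iP(\sigma_i)u_iv_i^\dagger$ for an odd, real polynomial $P$ bounded by $1$ on $[-1,1]$, with $O(\deg P)$ calls.
\item[(b)] The polar factor $\sum_iu_iv_i^\dagger$, with $O(\sigma^{-1}\log(1/\xi))$ calls, if all $\sigma_i\ge\sigma$.
\item[(c)] $X/\sigma$, with $O(\sigma^{-1}\log(1/\sigma\xi))$ calls, if $\sigma\le1$ and $\|X\|\le3\sigma/4$.
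\item[(d)] $e^{itX}$, with $O(t+\log(1/\xi))$ calls, if $X$ is Hermitian.
\end{enumerate}
\end{lem}

{\bf Precision.} Let $\zeta$ be a sufficiently small inverse polynomial in all parameters, and put $L=C\sqrt{\log(1/\zeta)}$. A standard Gaussian exceeds $L$ in absolute value with probability below $\zeta$.

We may treat all block-encodings as exact, for the following reason. Suppose a unitary has top-left block $X'$, where $\|X'-X\|\le\xi$ and $\|X\|\le1$. After adding an idle ancilla, its first block column consists of $X'$ and $J(I-X'^\dagger X')^{1/2}$ for an isometry $J$. Replacing $X'$ by $X$ in both places gives an isometry at distance $O(\sqrt\xi)$. Hence the unitary is within $O(\sqrt\xi)$ of an exact block-encoding of $X$. We take $\xi=\zeta^2$, which is also the error allowed in the encoding of $A/\alpha$. Our algorithms call polynomially many subroutines, so these replacements, and the exceptional events of probability $O(\zeta)$ below, change the output by at most $\delta$ in total variation distance. An algorithm that exceeds its stated budget is stopped.

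{\bf Time.} A query takes time $T$, which is at least the number of qubits it acts on. For time bounds we also allow the random access gate $\ket{i,y,x_1,\dots,x_m}\mapsto\ket{i,y\oplus x_i,x_1,\dots,x_m}$ on quantum registers, and we regard the input-independent angles in Lemma \ref{lem:qsvt} as precomputed. The query bounds need neither assumption. By \emph{extra time} we mean time beyond $\tO(T)$ per query.

The next lemma is Jordan's algorithm with a Gaussian window.

\begin{lem}\label{lem:gauss}
Let $\mu\in[-R,R]^m$, $0<\tau\le R$ and $t=L/\tau$. One application of $\ket x\mapsto e^{i\langle x,\mu\rangle}\ket x$, on a grid in $[-t,t]^m$, and $\tO(m)$ other operations produce a sample within total variation distance $\zeta$ of $\cN(\mu,\tau^2I)$.
\end{lem}

\begin{proof}
The phase and the procedure factor over coordinates, so it suffices to obtain error $e^{-\Omega(L^2)}$ for $m=1$. Put $R'=R+L\tau$. Prepare the state with amplitudes proportional to $e^{-\tau^2x^2}$ on $(\pi/R')\mathbb Z\cap[-t,t]$ \cite{KW} and apply the phase. Call the resulting amplitudes $c_x$. Let $M$ be a power of two at least the number of grid points. Choose $y_0$ uniformly in $[-R',-R'+2R'/M)$, multiply by $e^{-ixy_0}$, and measure in the Fourier basis modulo $M$. On outcome $k\in\{0,\dots,M-1\}$ return $y=y_0+2R'k/M$. The density of $y$ on $[-R',R')$ is $|\sum_xc_xe^{-ixy}|^2/(2R')$.

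By Parseval's identity, removing the truncation $|x|\le t$ changes this law by $e^{-\Omega(L^2)}$. Without the truncation, Poisson summation shows that $\sum_xc_xe^{-ixy}$ is proportional to
\[
\sum_{a\in\mathbb Z}\exp\bigl(-(y-\mu+2R'a)^2/4\tau^2\bigr).
\]
For $a\ne0$ we have $|y-\mu+2R'a|\ge(2|a|-1)L\tau$, so these terms have relative $L^2$ norm $e^{-\Omega(L^2)}$. The square of the term $a=0$ is proportional to the density of $\cN(\mu,\tau^2)$, which has mass $e^{-\Omega(L^2)}$ outside the interval.
\end{proof}

\subsection{Leverage scores}

\begin{defn}
Let $A=U\Sigma V^T$, where $U$ and $V$ have $r$ orthonormal columns. Let $\Pi=UU^T$ and let $\cU$ be its range. The row leverage scores are $\ell_j=\Pi_{jj}=\|\Pi e_j\|^2$, and $p_j=\ell_j/r$. A list of \emph{$\eta$-approximate samples} is obtained by choosing, possibly at random, a distribution $\tilde p$ with $|\tilde p_j-p_j|\le\eta p_j$ for all $j$, and then sampling independently from $\tilde p$. For $\eta=0$ we call the samples \emph{exact}.
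\end{defn}

By Lemma \ref{lem:qsvt}(b), both $UV^T$ and $\Pi$ can be block-encoded with $\tO(\kappa)$ queries. In the algorithms we pad $A$ so that $n$ and $d$ are powers of two. We also treat $r$ as known. An estimate within a factor two changes only constants, and it costs $\tO(\kappa\sqrt{N/r})$ queries \cite{Shao}, which is within all our bounds.

The subsampled randomized Hadamard transform gives a map from a small known space onto $\cU$.

\begin{lem}\label{lem:compress}
There is a power of two $m_0\le N$ with $m_0=\tO(r)$ such that the following holds for every power of two $m\in[m_0,N]$. After $\tO(m)$ classical operations we obtain, with probability $1-O(\zeta)$, a block-encoding of a real $n\times m$ matrix $Y$ with $YY^T=\Pi$. Each use costs $\tO(\kappa\sqrt{N/m})$ queries.
\end{lem}

\begin{proof}
Let $Q=V$ if $d\le n$ and $Q=U$ otherwise. Then $Q$ is $N\times r$, and $UQ^T$ costs $\tO(\kappa)$ queries. If $m=N$, take $Y=UQ^T$.

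Otherwise let $k=2\lceil\log_2(N/\zeta)\rceil$. Let $H$ be the normalized Hadamard matrix, and let $D$ be diagonal with $k$-wise independent random signs. By Khintchine's inequality, every entry of $HDQ$ has $L^k$ norm at most $\sqrt{k/N}$. By Minkowski's and Markov's inequalities, all rows of $HDQ$ have squared length at most $4kr/N$, except with probability $N2^{-k}\le\zeta$. Let $R$ consist of $m$ distinct random columns of $I_N$. The matrix Chernoff bound for sampling without replacement \cite{TroppSRHT} shows that the $r$th singular value of $Q^TDHR$ is at least $\sqrt{m/2N}$, except with probability $re^{-m/(32kr)}$. This is at most $\zeta$ once $m\ge Crk^2$, which determines $m_0$. In that case $UQ^TDHR$ has range $\cU$. Let $Y$ be its polar factor and use Lemma \ref{lem:qsvt}(b).
\end{proof}

\section{Quantum speedups for batches of samples and scores}\label{sec:main}

\begin{thm}\label{thm:main}
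Let $A\in\R^{n\times d}$ have rank $r\ge1$ and let $N=\min(n,d)$. Suppose we are given a block-encoding of $A/\alpha$ and a bound $\kappa\ge\alpha/\sigma_r$. Let $q\ge1$ and $\eps,\eta,\delta\in(0,1)$. There are quantum algorithms that return
\begin{enumerate}
\item a list within total variation distance $\delta$ of $q$ exact samples, with
\[
\tO\Bigl(\kappa\min\bigl\{q\sqrt{N/r},\ \sqrt{qn}\bigr\}\Bigr)\quad\text{queries;}
\]
\item a list within total variation distance $\delta$ of $q$ $\eta$-approximate samples, with
\[
\tO\Bigl(\kappa\min\bigl\{q\sqrt{N/r},\ \sqrt{qN}/\eta+q\bigr\}\Bigr)\quad\text{queries;}
\]
\item the nonzero entries of a vector $\tilde\ell$ that, with probability at least $1-\delta$, satisfies \eqref{eq:accuracy} for all $j\in[n]$, with
\[
\tO\Bigl(\kappa\bigl(\sqrt{rN}+\min\{\sqrt{rn}/\eps,\ r/\eps^2\}\bigr)\Bigr)\quad\text{queries.}
\]
\end{enumerate}
The running time is $\tO(T)$ times the query bound, plus $\tO(q)$ in part 1.
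\end{thm}

The term $q\sqrt{N/r}$ comes from running the algorithm of \cite{Shao} $q$ times. We first build a readout procedure, and then prove parts 3, 1 and 2 in that order.

\subsection{Reading many scores from an antisymmetric state}

\begin{defn}
Let $\Psi$ be a state of $k$ identical registers, called particles, and an environment. We say that $\Psi$ \emph{fills} a subspace $\cV$ of the one-particle space if it is antisymmetric under permutations of the particles and
\[
(e^{iH})^{\otimes k}\,\Psi=e^{i\Tr H}\,\Psi
\]
for every Hermitian $H$ whose range lies in $\cV$.
\end{defn}

A state that fills $\cV$ fills every subspace of $\cV$. The totally antisymmetric state of $m$ particles in $\C^m$ fills $\C^m$, since $\det e^{iH}=e^{i\Tr H}$. It can be prepared with $\tO(m)$ gates \cite{Berry}. The next lemma moves a filled subspace and discards unneeded particles. It holds for every measurement outcome, so no postselection is involved.

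\begin{lem}\label{lem:transfer}
Suppose that $\Psi$ fills $\cV$, that $\|X\|\le1$, and that $\|Xv\|=\|v\|$ for all $v\in\cV$. Apply a block-encoding of $X$ to every particle, measure which applications succeed, and move the other particles to the environment. The resulting state fills $X\cV$ and has at most $\rank X$ particles.
\end{lem}

\begin{proof}
Let $G$ be the Kraus operator for failure. For $v\in\cV$ we have $Gv=0$, hence $X^\dagger Xv=v$. So $XX^\dagger$ is the identity on $X\cV$. Let $H'$ be Hermitian with range in $X\cV$, and put $H=X^\dagger H'X$. Then $H$ has range in $\cV$, and
\[
\Tr H=\Tr H',\qquad XH=H'X,\qquad GH=0 .
\]
Thus $Xe^{iH}=e^{iH'}X$ and $Ge^{iH}=G$. If $J$ is the set of successes, the new state is proportional to $\Psi'=(X^{\otimes J}\otimes G^{\otimes J^c})\Psi$, and
\[
(e^{iH'})^{\otimes J}\Psi'=(X^{\otimes J}\otimes G^{\otimes J^c})(e^{iH})^{\otimes k}\Psi=e^{i\Tr H'}\Psi' .
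\]
The vector $\Psi'$ is antisymmetric in the particles of $J$, each of which lies in the range of $X$. So $\Psi'\ne0$ forces $|J|\le\rank X$.
\end{proof}

\begin{lem}\label{lem:fill}
A state with at most $r$ particles that fills $\cU$ can be prepared with $\tO(\kappa\sqrt{rN})$ queries.
\end{lem}

\begin{proof}
Take $Y$ from Lemma \ref{lem:compress} with $m=m_0$. It maps its row space isometrically onto $\cU$. Apply Lemma \ref{lem:transfer} with $X=Y$ to the totally antisymmetric state of $m_0$ particles. The cost is $m_0\cdot\tO(\kappa\sqrt{N/m_0})$.
\end{proof}

With this state, Hamiltonian simulation of $\Pi D_x\Pi$ on each particle reads the scores with noise $\tau$ at cost $\tO(\kappa r/\tau)$. We need a better bound when the scores being read have small total mass $F$. In that case the corresponding rows of $\Pi$ form a matrix with few large singular values. Large singular values need few particles, and small ones can be amplified.

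\begin{prop}\label{prop:read}
Let $I_1,\dots,I_m$ be disjoint intervals of $[n]$, possibly singletons, and let $\mu_i=\sum_{j\in I_i}\ell_j$. Given $\tau\in(0,1]$ and $F\ge\max\{r\tau,\sum_i\mu_i\}$, we can draw a sample of $\cN(\mu,\tau^2I)$ with
\[
\tO\Bigl(\kappa\bigl(\sqrt{rN}+\sqrt{rF}/\tau\bigr)\Bigr)
\]
queries and $\tO(m)$ extra time.
\end{prop}

\begin{proof}
We may replace $F$ by $\min\{F,r\}$. Let $P_i$ be the coordinate projector of $I_i$, and put
\[
B=\sum_iP_i\Pi,\qquad D_x=\sum_ix_iP_i .
\]
Then $\|B\|_F^2\le F$ and $\langle x,\mu\rangle=\Tr(D_xBB^T)$. By Lemma \ref{lem:gauss}, it suffices to produce this phase for $x\in[-t,t]^m$, where $t=L/\tau$. Let $K\ge0$ be the least integer with $4^KF\ge r$, so that $2^K\le2\sqrt{r/F}$.

\emph{Step 1: splitting $B$ by singular value.} For $k\ge1$ there is an even polynomial of degree $\tO(2^k)$, bounded by $1$ on $[-1,1]$, that is close to $1$ on $[0,2^{-k}]$ and close to $0$ on $[2^{1-k},1]$, to any inverse polynomial accuracy \cite[Lemma 29]{GSLW}. Define $\chi_k$ on $[0,1]$ by changing its values on these two intervals to exactly $1$ and $0$. Let $\chi_0=1$. Put
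\[
a_k=\sin(\pi\chi_k/2),\qquad h_k=\cos(\pi\chi_k/2),\qquad
\phi_k=a_kh_{k+1}\ \ (0\le k<K),\qquad \phi_K=a_K .
\]
Since $a_k=1$ wherever $a_{k+1}\ne0$, we have $\phi_k^2=a_k^2-a_{k+1}^2$ for $k<K$. So $\sum_{k\le K}\phi_k^2=1$. With $B_k=B\phi_k(|B|)$ this gives
\begin{equation}\label{eq:split}
\langle x,\mu\rangle=\sum_{k=0}^K\Tr H_k(x),\qquad H_k(x)=B_k^TD_xB_k .
\end{equation}
The function $\phi_k$ vanishes above $2^{1-k}$, so $X_k=2^{k-2}B_k$ has norm at most $1/2$. Truncating the series of sine and cosine approximates $a_k$ and $h_k$ uniformly by even polynomials of degree $\tO(2^k)$. By Lemma \ref{lem:qsvt}(a), both $X_k$ and $h_{k+2}(|B|)$ can be block-encoded with $\tO(\kappa2^k)$ queries.

\emph{Step 2: filling each piece.} Let $\cV_k\subseteq\cU$ be the row space of $B_k$. It does not depend on $x$, and it contains the range of $H_k(x)$. For each $k$, prepare a fresh state by Lemma \ref{lem:fill}.

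If $k<K$, then $\cV_k$ is spanned by right singular vectors of $B$ with singular values above $2^{-k-1}$. So $h_{k+2}(|B|)$ is the identity on $\cV_k$. Its rank is at most the number of singular values above $2^{-k-2}$, which is at most $4^{k+2}F$. Apply Lemma \ref{lem:transfer} with this matrix, using $\tO(\kappa r2^k)$ queries. If $k=K$, leave the state as it is. In both cases we obtain a state that fills $\cV_k$ and has
\[
r_k\le\min\{r,\ 4^{k+2}F\}
\]
particles.

\emph{Step 3: applying the phase.} Controlled on $x$, apply $e^{iH_k(x)}$ to each of these $r_k$ particles. We have $H_k(x)=4^{2-k}t\cdot X_k^T(D_x/t)X_k$. So by Lemma \ref{lem:qsvt}(d), each particle needs $\tO(1+4^{-k}t)$ uses of $X_k$. An entry of $D_x$ is obtained by binary search among the intervals and a random access gate. The filled state is only multiplied by $e^{i\Tr H_k(x)}$, so it stays unentangled with $x$. By \eqref{eq:split}, the product of these phases is $e^{i\langle x,\mu\rangle}$.

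For each $k$, apart from Lemma \ref{lem:fill}, the number of queries is $\tO(\kappa)$ times
\[
r2^k+r_k2^k(1+4^{-k}t)\le2^K(2r+16Ft)\le4\sqrt{rF}\,(r/F+8t).
\]
Finally, $r/F\le1/\tau$, $t=\tO(1/\tau)$, and there are $O(\log(2/\tau))$ values of $k$.
\end{proof}

\subsection{Estimating all scores}

\begin{lem}\label{lem:heavy}
For $\lambda\in(0,1]$, with $\tO(\kappa(\sqrt{rN}+r/\lambda))$ queries and $\tO(r/\lambda)$ extra time, we can find a nonnegative vector $\hat\ell$ with at most $2r/\lambda$ nonzero entries such that $|\hat\ell_j-\ell_j|\le\lambda$ for all $j$.
\end{lem}

\begin{proof}
Descend the binary tree of dyadic intervals of $[n]$, starting by keeping the root. At each depth, read the masses of the children of the kept intervals by Proposition \ref{prop:read}, with $F=r$ and $\tau=\lambda/4L$. All errors are at most $\lambda/4$. Keep a child if its reading is at least $3\lambda/4$. Every interval of mass at least $\lambda$ is kept. Every kept interval has mass at least $\lambda/2$, so at most $2r/\lambda$ are kept at each depth. Return the readings of the kept leaves, and zero elsewhere.
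\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 3]
If $r/\eps^2\le n$, use Lemma \ref{lem:heavy} with $\lambda=\eps^2$.

Otherwise, go through $\lambda=1,1/2,1/4,\dots$ while $\lambda\ge\eps^2$. We maintain a set of unfinished indices, initially $[n]$, whose scores are at most $\lambda$. Read these scores with $F=n\lambda$ and $\tau=\eps\sqrt\lambda/8L$. This is allowed because $\tau\le\lambda$ and $r\le n$. The errors are at most $\eps\sqrt\lambda/8\le\lambda/8$.

If the reading of $j$ is at least $3\lambda/8$, return it as $\tilde\ell_j$. Then $\ell_j\ge\lambda/4$, so the error is at most $\eps\sqrt{\ell_j}/4$. Otherwise $\ell_j<\lambda/2$, and $j$ stays unfinished. The indices left at the end have $\ell_j<\eps^2$, and we set $\tilde\ell_j=0$.

Each of the $O(\log(2/\eps))$ rounds makes $\tO(\kappa(\sqrt{rN}+\sqrt{rn}/\eps))$ queries. Its extra time is $\tO(n)$, and $n\le\sqrt{rn}/\eps$ in the present case.
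\end{proof}

\subsection{Exact samples}

Algorithm \ref{alg} is rejection sampling in stages. A candidate, called a token, has an index $j$ and a level $\lambda\ge2\ell_j$, and should be accepted with probability $\ell_j/\lambda$. If this probability is not small, an unbiased reading of it lies in $[0,1]$ and can be used directly as the bias of a coin. If it is small, we delete the token with probability $1/2$ and otherwise halve its level. Lower levels need finer readings but have fewer tokens, and the two effects cancel in Proposition \ref{prop:read}.

\begin{algorithm}[h]
\caption{A quantum algorithm for a batch of leverage score samples}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A block-encoding of $A/\alpha$ and an oversampling parameter $s\ge1$.
\ENSURE The stopped tokens with their indices and levels, some of them marked as accepted.
\STATE Let $\lambda_*=\sqrt{r/sn}$, and let $\lambda_0$ be the largest integer power of two that is at most $r/sn$. Compute $\hat\ell$ by Lemma \ref{lem:heavy} with error $\lambda_*$.
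\STATE Let $u_j$ be the least integer power of two that is at least $2(\hat\ell_j+\lambda_*)$. Put $Z=\sum_ju_j$ and $M=\lceil sZ\rceil$.
\STATE Create tokens $1,\dots,M$. Each independently takes index $j$ with probability $u_j/Z$, and starts at level $u_j$.
\FOR{$\lambda=8,4,2,\dots,2\lambda_0$}
\STATE Give each token at level $\lambda$ two fresh independent readings $y,y'\sim\cN(\ell_j,(\lambda/16L)^2)$, where $j$ is its index.\label{step:read}
\STATE If $y\ge3\lambda/16$, stop the token and accept it with probability $y'/\lambda$, clipped to $[0,1]$. Otherwise delete it or move it to level $\lambda/2$, each with probability $1/2$.
\ENDFOR
\STATE Stop every token at level $\lambda_0$, and accept it with probability $\ell_j/\lambda_0$.\label{step:last}
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:tokens}
Algorithm \ref{alg} can be run with $\tO(\kappa\sqrt{srn})$ queries and $\tO(sr+\sqrt{srn})$ extra time. Up to total variation distance $\delta$, the following holds conditionally on $\hat\ell$. We have $sZ\le M\le2sZ$, the tokens are independent and identically distributed, and:
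\begin{enumerate}
\item[(i)] a token is accepted with index $j$ with probability $\ell_j/Z$;
\item[(ii)] if a token stops with index $j$, its final level $\lambda$ is at least $2\ell_j$, and
\[
\E\bigl[\lambda^{-1}\mathbf 1\{\text{the token stops with index }j\}\bigr]=1/Z;
\]
\item[(iii)] the expected number of stopped tokens is at most $18sr$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Correctness.} Lemma \ref{lem:heavy} gives $2\ell_j\le u_j\le4(\ell_j+2\lambda_*)$ and $\lambda_0<u_j\le8$. Hence $2r\le Z\le4r+8n\lambda_*$. It follows that $M\le2sZ=O(sr+\sqrt{srn})$.

Replace the error of each reading by a Gaussian conditioned to lie in $[-\lambda/16,\lambda/16]$. This changes each reading by at most $\zeta$ in total variation. The errors remain independent with mean zero, so the tokens are independent and identically distributed.

A token moves down from level $\lambda$ only if $\ell_j<\lambda/4$, so the invariant $\ell_j\le\lambda/2$ is preserved. A token stops at $\lambda>\lambda_0$ only if $\ell_j\ge\lambda/8$. Then $y'/\lambda\in[1/16,9/16]$ and no clipping occurs. As $y'$ is independent of $y$, a token that stops at any level $\lambda$ is accepted with probability exactly $\ell_j/\lambda$.

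Give a token the value $1/\lambda$ while it is at level $\lambda$, and the value $0$ once it is deleted. Each step leaves the value unchanged, or doubles it or makes it zero with equal probabilities. So, given the index $j$, the expected final value is $1/u_j$. Multiplying by $u_j/Z$ proves (ii), and multiplying further by $\ell_j$ proves (i).

To get from $u_j$ down to $\lambda$, a token must survive $\log_2(u_j/\lambda)$ fair coins. Therefore
\begin{equation}\label{eq:visit}
\E[\text{number of tokens with index $j$ that visit level $\lambda$}]\le M\lambda/Z\le2s\lambda .
\end{equation}
In expectation, at most $2sn\lambda_0\le2r$ tokens stop at $\lambda_0$. A token that stops higher is accepted with probability at least $1/8$, and $Mr/Z\le2sr$ tokens are accepted in expectation. This proves (iii).

\emph{Cost.} Step 1 makes $\tO(\kappa(\sqrt{rN}+r/\lambda_*))=\tO(\kappa\sqrt{srn})$ queries. By \eqref{eq:visit} and the Chernoff bound, we may assume that each level $\lambda$ is visited by at most $C(sn\lambda+\log(1/\zeta))$ tokens in total, and by at most
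\[
\nu=\lceil C(s\lambda+\log(1/\zeta))\rceil
\]
tokens of any one index. So at most $m=\min\{n,\,C(sn\lambda+\log(1/\zeta))\}$ distinct indices occur at that level. Since $sn\lambda>r/2$, we have $m\ge r$ and $m\nu=\tO(sn\lambda)$.

To perform step \ref{step:read}, put $\sigma=\lambda/16L$. Apply Proposition \ref{prop:read} once to the indices present, with $F=m\lambda$ and $\tau=\sigma/\sqrt{2\nu}$. Its hypotheses hold because $\ell_j\le\lambda/2$, $\tau\le\min\{1,\lambda\}$ and $m\ge r$. It makes $\tO(\kappa\sqrt{srn})$ queries, because
\[
\sqrt{rF}/\tau=\tO\bigl(\sqrt{rm\nu/\lambda}\bigr)=\tO(\sqrt{srn}).
\]
For each index present, this gives one reading $z\sim\cN(\ell_j,\sigma^2/2\nu)$, independently of the other indices. Classically draw independent $g_1,\dots,g_{2\nu}\sim\cN(0,\sigma^2)$, and let $\bar g$ be their mean. The numbers $z+g_i-\bar g$ are jointly Gaussian, with mean $\ell_j$ and covariance $\sigma^2I$. They supply the readings for all tokens of index $j$. At most $\min\{M,Z/\lambda\}$ indices are present, since each has $u_j\ge\lambda$. So the extra time is $\tO(M)$.

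In step \ref{step:last} we have $\|\Pi e_j\|\le\sqrt{\lambda_0/2}$. Lemma \ref{lem:qsvt}(c) block-encodes the column $\Pi e_j/\sqrt{\lambda_0}$ with $\tO(\kappa\sqrt{sn/r})$ queries, and one run succeeds with probability $\ell_j/\lambda_0$. There are $\tO(r)$ tokens at this level, so the total is again $\tO(\kappa\sqrt{srn})$. The number of levels is $O(\log(2sn))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
If $q\le r$, the first term attains the minimum. Otherwise run Algorithm \ref{alg} with $s=8(q+\ln(1/\zeta))/r$. By Proposition \ref{prop:tokens}(i), the number of accepted tokens is binomial with mean at least $sr$. It is therefore at least $q$, except with probability $\zeta$. Given which tokens are accepted, their indices are independent with law $p$. Return the indices of the $q$ accepted tokens with the smallest token numbers.
\end{proof}

\subsection{Approximate samples from a matrix of any shape}

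Part 1 depends on $n$ even when $d$ is much smaller. To obtain a bound in terms of $N$, we approximate $p$ using a few random unit vectors of $\cU$, as in the random projection method of \cite{DMMW}. We find them by the noisy power method \cite{HP,CGW}. Because our noise is spherical, the resulting direction is uniformly distributed.

\begin{lem}\label{lem:power}
Given a block-encoding of a nonzero orthogonal projector $P$ on $\R^m$, we can compute a unit vector $w\in\R^m$ with $\tO(m)$ calls and $\tO(m)$ other operations. Up to an inverse polynomial error in total variation, $\|Pw\|\ge1/2$ and $Pw/\|Pw\|$ is uniform on the unit sphere of the range of $P$.
\end{lem}

\begin{proof}
Let $\tau=1/(16L^2\sqrt m)$. Start from a uniformly random unit vector $w$, and repeat the following $\lceil C\log(m/\zeta)\rceil$ times: draw $z=Pw+\tau g$ with $g\sim\cN(0,I)$, and replace $w$ by $z/\|z\|$.

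We draw $z$ by Lemma \ref{lem:gauss}, with $t=L/\tau=\tO(\sqrt m)$. After $\tO(m)$ preprocessing, the known vector $w$ can be prepared as a state with $\tO(1)$ gates \cite{GR}. If $u$ is the uniform superposition, the real scalar
\[
u^T\mathrm{diag}(x/t)Pw=\langle x,Pw\rangle/(t\sqrt m)
\]
is block-encoded with one call. Lemma \ref{lem:qsvt}(d) then gives the required phase with $\tO(t\sqrt m)=\tO(m)$ calls.

The law of the process is invariant under orthogonal maps that commute with $P$, and $Pw\ne0$ almost surely. This proves uniformity.

Let $a=\|Pw\|$, let $a'$ be its next value, and put $a_*=1/(4L\sqrt m)$. Except with probability $O(\zeta)$ per step, $\|g\|\le L\sqrt m$ and $|\langle g,Pw\rangle|\le La$. Whatever $w$ is, $\|Pz\|\ge\tau/2$ with probability at least $1/2$. In that case $a'\ge1/(1+2L\sqrt m)\ge a_*$, since $\|z-Pz\|\le\tau L\sqrt m$. Once $a\ge a_*$, we have
\[
a'\ge\frac{a-\tau L}{a+\tau L\sqrt m}\ge\frac{3a/4}{a+1/16}\ge\min\{4a,\,1/2\}.
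\]
So $a$ reaches $a_*$ within $\lceil\log_2(1/\zeta)\rceil$ steps, except with probability $\zeta$. It then rises to at least $1/2$ and stays there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
Let $k=\lceil C\eta^{-2}\log(n/\zeta)\rceil$. If $q\le kr$, then $q\sqrt{N/r}\le\sqrt{kqN}$ and repetition suffices. Otherwise let $m$ be the least power of two that is at least $m_0$ and at least $\min\{N,q/k\}$. Then $m\le N$ and $km=\tO(q)$.

Take $Y$ from Lemma \ref{lem:compress}. Apply Lemma \ref{lem:power} independently $k$ times to $P=Y^TY$, obtaining $w_1,\dots,w_k$. Since $Y$ maps the range of $P$ isometrically onto $\cU$, we have $\|Yw_i\|\ge1/2$, and the vectors $z_i=Yw_i/\|Yw_i\|$ are independent uniform real unit vectors of $\cU$. Define
\[
\tilde p_j=\frac1k\sum_{i=1}^k\langle e_j,z_i\rangle^2 .
\]
Each summand has the law of $p_j\cdot r\theta_1^2$, where $\theta$ is uniform on the unit sphere of $\R^r$. The variable $r\theta_1^2$ has mean one, and its moments are at most those of a squared standard Gaussian. Bernstein's inequality gives $|\tilde p_j-p_j|\le\eta p_j$ for all $j$, except with probability $2ne^{-\Omega(k\eta^2)}\le\zeta$.

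To sample from $\tilde p$, choose $i$ uniformly, apply the block-encoding of $Y$ to fresh copies of $\ket{w_i}$ until it succeeds, and measure. Each attempt succeeds with probability at least $1/4$. The total number of queries is
\[
\tO\bigl((km+q)\,\kappa\sqrt{N/m}\bigr)=\tO\bigl(\kappa(q+\sqrt{kqN})\bigr).\qedhere
\]
\end{proof}

\section{An application to linear regressions}\label{sec:app}

A sampled row must be rescaled before it is used. In \cite{Shao} this is done by estimating its score, and that step dominates the query cost. Algorithm \ref{alg} needs no further queries, because the levels already give unbiased weights.

Let $S$ have one row $\sqrt w\,e_j^T$ for each stopped token, accepted or not. Here $j$ is the index of the token, $\lambda$ is its final level, and $w=Z/(M\lambda)$. The analysis of $S$ follows the usual argument for sampled least squares \cite{DMMS}, and it allows a ridge penalty.

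\begin{thm}\label{thm:app}
Under the assumptions of Theorem \ref{thm:main}, each of the following holds with probability at least $9/10$.
\begin{enumerate}
\item With $\tO(\kappa\sqrt{rn}/\eta)$ queries we obtain $S$ with $O(r\log(2r)/\eta^2)$ rows such that
\[
(1-\eta)A^TA\preceq A^TS^TSA\preceq(1+\eta)A^TA .
\]
\item Fix $b\in\R^n$ and $\mu\ge0$, and let $f(x)=\|Ax-b\|^2+\mu\|x\|^2$. With $\tO(\kappa\sqrt{rn/\eps})$ queries we obtain $S$ with $O(r\log(2r)+r/\eps)$ rows such that every minimizer $\tilde x$ of $\|S(Ax-b)\|^2+\mu\|x\|^2$ satisfies $f(\tilde x)\le(1+\eps)\min f$.
\end{enumerate}
\end{thm}

\begin{proof}
Run Algorithm \ref{alg} with $\delta=1/100$. The number of rows is $O(sr)$ with probability $0.99$, by Proposition \ref{prop:tokens}(iii) and Markov's inequality. By Proposition \ref{prop:tokens}(ii), $\E[S^TS]=I$, and $w\ell_j\le1/2s$ for every stopped token. So $U^TS^TSU$ has mean $I_r$ and is a sum of independent positive semidefinite matrices of norm at most $1/2s$. The matrix Chernoff bound \cite{Tropp} gives
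\[
\Pr\bigl[\|U^TS^TSU-I_r\|>\eta\bigr]\le2re^{-2s\eta^2/3}.
\]
Taking $s=C\log(2r)/\eta^2$ proves the first claim.

For the second claim take $s=C(\log(2r)+1/\eps)$, so that $U^TS^TSU\succeq I_r/2$ with probability $0.99$. Let $x_*$ minimize $f$, and put $\rho=b-Ax_*$ and $h=\tilde x-x_*$. Since $A^T\rho=\mu x_*$, the excess $E=f(\tilde x)-f(x_*)$ equals $\|Ah\|^2+\mu\|h\|^2$. Comparing the sampled objective at $\tilde x$ and at $x_*$ gives
\[
E/2\le\|SAh\|^2+\mu\|h\|^2\le2h^TA^T(S^TS-I)\rho\le2\sqrt E\,\|U^T(S^TS-I)\rho\| .
\]
The last vector is a sum of $M$ independent centered terms. With $w=0$ for a deleted token,
\[
\E\|U^T(S^TS-I)\rho\|^2\le M\,\E[w^2\ell_j\rho_j^2]\le\|\rho\|^2/2s\le f(x_*)/2s .
\]
Markov's inequality now gives $E\le\eps f(x_*)$, except with a further probability $0.01$.
\end{proof}

As in \cite{Shao}, a solution vector is then obtained by reading the selected rows and solving the small problem classically. For $\mu>0$, the ridge algorithm of \cite{Shao} has $\alpha/\sqrt\mu$ in place of $\kappa$, so it may still be better when $\sqrt\mu\gg\sigma_r$.

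\section{Lower bounds analysis}\label{sec:lower}

Here we count queries and allow arbitrary other operations. An algorithm must work for every block-encoding with $\alpha/\sigma_r\le\kappa$.

\begin{prop}\label{prop:lower}
Let $\kappa\ge1$, $1\le r\le\min\{n/2,d\}$ and $\delta=1/100$.
\begin{enumerate}
\item For $q\le n$, producing $q$ $\frac12$-approximate samples requires $\Omega\bigl(\kappa\bigl(q+q\sqrt{N/(r+q)}\bigr)\bigr)$ queries.
\item For $q\ge n$, producing $q$ exact samples requires $\Omega(\kappa\sqrt{qn})$ queries.
\item For $\eps\le1/5$, estimating all scores as in \eqref{eq:accuracy} requires $\Omega\bigl(\kappa(\sqrt{rN}+\min\{\sqrt{rn}/\eps,\,r/\eps^2\})\bigr)$ queries.
\end{enumerate}
\end{prop}

The first bound has the same order as $\kappa\min\{q\sqrt{N/r},\sqrt{qN}+q\}$, and it applies to exact samples as well. This gives the last column of Table \ref{tab}.

All three bounds come from one potential argument. The input is a uniformly random array $z=(z_{\beta,i})$ over a finite alphabet, with \emph{blocks} $\beta\in[r]$ and \emph{sites} $(\beta,i)$, $i\in[b]$. Each symbol has a \emph{label}, and no label belongs to more than half of the symbols. To each string $y$ of length $b$ we assign a real matrix $W(y)$ of rank one and norm one. We let $A=\bigoplus_\beta W(z_\beta)$, padded with zeros. The oracle is
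\[
O_z=\exp\left[\theta\begin{pmatrix}0&-A^T\\A&0\end{pmatrix}\right],\qquad\theta=\arcsin(1/\kappa)\le\frac{\pi}{2\kappa}.
\]
Since $A$ is a partial isometry, the lower-left block of $O_z$ is $A/\kappa$. Up to a fixed permutation and padding, $O_z$ is a block-encoding with $\alpha/\sigma_r=\kappa$.

Keep $z$ in an additional register, in uniform superposition. Let $\Delta_{\beta,i}$ be the projector onto the complement of the uniform state at one site, and let $\Delta_\beta=\sum_i\Delta_{\beta,i}$. For a single block we drop $\beta$ and write $\bW=\sum_yW(y)\otimes\ket y\bra y$.

\begin{lem}\label{lem:potential}
Let $f$ be concave and nondecreasing with $f(0)=0$, and suppose $\|[f(\Delta),\bW]\|\le\gamma$. Let an algorithm guess the labels of some distinct sites of its choice. If it makes $k_\beta$ guesses in block $\beta$, give each of them the weight $f(k_\beta)/k_\beta$. Suppose that, with probability at least $9/10$, the total weight is at least $\Lambda>0$ and wrong guesses carry at most one eighth of it. Then the algorithm makes $\Omega(\kappa\Lambda/\gamma)$ queries.
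\end{lem}

\begin{proof}
The expectation of $\Phi=\sum_\beta f(\Delta_\beta)\succeq0$ starts at zero, and only queries change it. A query is $e^{\theta\mathbf G}$, where $\mathbf G$ is anti-Hermitian and is a direct sum over the blocks. The summand for $\beta$ commutes with $\Delta_{\beta'}$ for $\beta'\ne\beta$. So $\|[\Phi,\mathbf G]\|\le\gamma$ and $\|[\Phi,e^{\theta\mathbf G}]\|\le\theta\gamma$. The same holds for inverse and controlled queries. After $Q$ queries we have $\langle\Phi\rangle\le Q\theta\gamma$.

Now fix an output. For a guessed site, let $P$ be the projector onto the symbols with the guessed label. The uniform state has amplitude at most $1/\sqrt2$ in the range of $P$. So $P+(I-\Delta_{\beta,i})\preceq(1+1/\sqrt2)I$, and hence
\[
\Delta_{\beta,i}\succeq\tfrac14I-(I-P).
\]
By monotonicity and concavity, $f(\Delta_\beta)$ dominates $f(k_\beta)/k_\beta$ times the sum of $\Delta_{\beta,i}$ over the guessed sites of the block. Therefore $\Phi\succeq\Lambda'(\frac14I-\mathbf E)$. Here $\Lambda'$ is the total weight, and $\mathbf E$ is the operator, diagonal in $z$, that gives the fraction of the weight on wrong guesses.

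For outputs with $\Lambda'\ge\Lambda$ we use $\Phi\succeq(\Lambda/\Lambda')\Phi\succeq\Lambda(\frac14I-\mathbf E)$. For the other outputs we use $\Phi\succeq0$. Measuring the output commutes with $\Phi$, so
\[
\langle\Phi\rangle\ge\Lambda\Bigl(\frac9{10}\cdot\frac18-\frac1{10}\cdot\frac34\Bigr)=\frac{3\Lambda}{80}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We use three families of inputs.

\emph{Family I}, for $2rb\le n$ and $0<\vartheta\le\pi/4$. The symbols are $\pm1$, and each is its own label. Let $W(y)$ be the single column with entries $(\cos\vartheta+(-1)^cy_i\sin\vartheta)/\sqrt{2b}$, indexed by $(i,c)\in[b]\times\{0,1\}$. The scores are
\begin{equation}\label{eq:tilt}
\ell_{\beta,i,c}=\frac{1+(-1)^cz_{\beta,i}\sin2\vartheta}{2b}.
\end{equation}
Take $f(k)=k$. The commutator of $\Delta_i$ with multiplication by $y_i$ is unitary, so we may take $\gamma=\sin\vartheta\le\sin2\vartheta$.

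\emph{Family II}, for $2rb\le N$. A symbol is a pair $(\sigma,c)\in\{\pm1\}\times\{0,1\}$, with label $c$. Let $v(y)=b^{-1/2}\sum_i\sigma_i\ket{i,c_i}$ and $W(y)=v(y)v(y)^T$. Take $f(k)=\sqrt k$. We claim that we may take $\gamma=12/\sqrt b$.

Write $\bW=\bv\bv^\dagger$ with $\bv=b^{-1/2}\sum_i\ket i\otimes M_i$, where $M_i=\sum_{\sigma,c}\sigma\ket c\otimes\ket{\sigma,c}\bra{\sigma,c}$ is an isometry acting on site $i$. The sign averages to zero, so $(I-\Delta_i)M_i(I-\Delta_i)=0$ and
\[
M_i=\Delta_iM_i(I-\Delta_i)+\Delta_iM_i\Delta_i+(I-\Delta_i)M_i\Delta_i .
\]
Accordingly $\bv=\bv_1+\bv_0+\bv_{-1}$, where $\bv_a$ changes $\Delta$ by $a$. All three terms have norm at most one, and $\bv_a^\dagger\bv_a\preceq\Delta/b$ for $a\le0$. Let $E_k$ be the projector onto the eigenspace $\Delta=k$. The term $\bv_a\bv_a^\dagger$ commutes with $\Delta$. For $a\ne a'$ we have $\|\bv_aE_k\bv_{a'}^\dagger\|\le\sqrt{k/b}$ and
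\[
[\sqrt\Delta,\bv_a\bv_{a'}^\dagger]=\sum_{k\ge1}\bigl(\sqrt{k+a}-\sqrt{k+a'}\bigr)\,\bv_aE_k\bv_{a'}^\dagger .
\]
The coefficients are at most $2/\sqrt k$ in absolute value, and the summands have mutually orthogonal supports and ranges. Each of the six pairs $(a,a')$ thus contributes at most $2/\sqrt b$, which proves the claim.

\emph{Family III}, for $g=\lfloor N/r\rfloor\ge2$. Here $b=1$, the symbols $y\in[g]$ are their own labels, and $W(y)=e_ye_y^T$. Take $f(k)=k$. Since $\|\bW(I-\Delta)\|=g^{-1/2}$, we may take $\gamma=2/\sqrt g$.

(1). Consider Family I with $\vartheta=\pi/4$, or Family II, and suppose $q\le4rb$. Each sample names a site together with its correct label, and each site has probability at most $3/(2rb)$. Look at the first $\lceil q/300\rceil$ samples. Discard a sample if its site appeared earlier, or if more than $q/r$ earlier samples lie in its block. By a union bound and Markov's inequality, each sample is discarded with probability at most $6/300+1.5/300=1/40$. So at least half of them remain with probability at least $0.95-\delta$. These give at least $q/600$ correct guesses, with $k_\beta\le1+q/r$ in every block.

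Family I with $b=\lfloor n/2r\rfloor$ has $4rb\ge n$. Lemma \ref{lem:potential} with $\Lambda=q/600$ gives $\Omega(\kappa q)$. This is enough if $r>N/2$ or $q>N$. Otherwise use Family II with $b=\lfloor N/2r\rfloor$ and $\Lambda=q/(600\sqrt{1+q/r})$. It gives $\Omega(\kappa q\sqrt{N/(r+q)})$.

(2). Let $b=\lfloor n/2r\rfloor$. If $q<400rb$, apply (1) to the first $n$ samples. Otherwise use Family I with $\sin2\vartheta=20\sqrt{rb/q}$. At each site, take the number of samples with $c=0$ minus the number with $c=1$. By \eqref{eq:tilt}, this has mean $20z_{\beta,i}\sqrt{q/rb}$ and variance at most $q/rb$. By Chebyshev's inequality, its sign fails to equal $z_{\beta,i}$ with probability at most $1/400$. By Markov's inequality, at most one eighth of these guesses are wrong with probability at least $0.98-\delta$. Lemma \ref{lem:potential} with $\Lambda=rb$ gives $\Omega(\kappa\sqrt{qrb})=\Omega(\kappa\sqrt{qn})$.

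(3). Use Family I with $b=\lfloor\min\{n/2r,\,1/(25\eps^2)\}\rfloor\ge1$ and $\sin2\vartheta=5\eps\sqrt b$. Every score is at most $1/b$, so the error in \eqref{eq:accuracy} is at most $1.2\,\eps/\sqrt b$. By \eqref{eq:tilt}, every score differs from $1/2b$ by $2.5\,\eps/\sqrt b$. So the estimates reveal all labels, and $\Lambda=rb$ gives
\[
\Omega(\kappa r\sqrt b/\eps)=\Omega\bigl(\kappa\min\{\sqrt{rn}/\eps,\ r/\eps^2\}\bigr).
\]
If $r>N/2$, this is already $\Omega(\kappa\sqrt{rN})$. Otherwise use Family III. Its scores are $0$ or $1$ and the errors are at most $0.24$, so all labels are revealed. Taking $\Lambda=r$ gives $\Omega(\kappa r\sqrt g)=\Omega(\kappa\sqrt{rN})$.
\end{proof}

\section{Conclusions}

For block-encoded matrices with $r\le n/2$, we determined up to logarithms the query complexity of estimating all leverage scores, of drawing $q\le n$ constant-factor samples, and of drawing any number of exact samples when $n=O(d)$. In the last setting, repeating the single-sample algorithm is optimal up to about $r$ samples. Beyond that point the cost grows only as $\sqrt q$.

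Three questions remain. When $r\ll d\ll n$ and $r\ll q\ll n$, the cost of $q$ exact row samples lies between $\kappa(\sqrt{qd}+q)$ and $\kappa\min\{q\sqrt{d/r},\sqrt{qn}\}$, and we do not know its true order. Lemma \ref{lem:fill} uses the gap below $\sigma_r$, and a version without a gap would be useful for ridge leverage scores. Finally, our time bounds use random access gates, and it is open whether ordinary circuits can attain them.

\begin{thebibliography}{99}\small

\bibitem{AS} J.~Agerskov and K.~Splittorff. Quantum determinant estimation. arXiv:2504.07497, 2025.

\bibitem{vA} J.~van Apeldoorn. Quantum probability oracles \& multidimensional amplitude estimation. In \emph{TQC}, 2021.

\bibitem{ACGN} J.~van Apeldoorn, A.~Cornelissen, A.~Gily\'en and G.~Nannicini. Quantum tomography using state-preparation unitaries. In \emph{SODA}, 2023.

\bibitem{AG} S.~Apers and S.~Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215, 2023.

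\bibitem{AM} M.~Arihara and M.~Murao. Sample-query interconversion of block encoding of unknown quantum states. arXiv:2608.22470, 2026.

\bibitem{Berry} D.~W. Berry, M.~Kieferov\'a, A.~Scherer, Y.~R. Sanders, G.~H. Low, N.~Wiebe, C.~Gidney and R.~Babbush. Improved techniques for preparing eigenstates of fermionic Hamiltonians. \emph{npj Quantum Information}, 4:22, 2018.

\bibitem{CGW} Y.~Chen, A.~Gily\'en and R.~de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. arXiv:2405.14765, 2024.

\bibitem{CW} K.~L. Clarkson and D.~P. Woodruff. Low-rank approximation and regression in input sparsity time. \emph{Journal of the ACM}, 63(6), 2017.

\bibitem{CLMMPS} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem{DMMW} P.~Drineas, M.~Magdon-Ismail, M.~W. Mahoney and D.~P. Woodruff. Fast approximation of matrix coherence and statistical leverage. \emph{Journal of Machine Learning Research}, 13, 2012.

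\bibitem{DMMS} P.~Drineas, M.~W. Mahoney, S.~Muthukrishnan and T.~Sarl\'os. Faster least squares approximation. \emph{Numerische Mathematik}, 117, 2011.

\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low and N.~Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. In \emph{STOC}, 2019. Numbering as in arXiv:1806.01838.

\bibitem{GR} L.~Grover and T.~Rudolph. Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112, 2002.

\bibitem{Hamoudi} Y.~Hamoudi. Preparing many copies of a quantum state in the black-box model. arXiv:2207.11014, 2022.

\bibitem{HRRS} Y.~Hamoudi, P.~Rebentrost, A.~Rosmanis and M.~Santha. Quantum and classical algorithms for approximate submodular function minimization. arXiv:1907.05378, 2019.

\bibitem{HTS} Y.~Hamoudi, A.~Tanasa and S.~Teganahally Sridhara. Quantum sampling of random spanning trees via amortized data structures. arXiv:2609.40314, 2026.

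\bibitem{HLLZ} Z.~Hao, X.~Li, Q.~Liu and W.~Zhan. More is less: optimal security for Haar quantum money and more. arXiv:2609.40184, 2026.

\bibitem{HP} M.~Hardt and E.~Price. The noisy power method: a meta algorithm with applications. In \emph{NIPS}, 2014.

\bibitem{Jordan} S.~P. Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Physical Review Letters}, 95:050501, 2005.

\bibitem{KW} A.~Kitaev and W.~A. Webb. Wavefunction preparation and resampling using a quantum computer. arXiv:0801.0342, 2008.

\bibitem{LZ} Y.~Liu and S.~Zhang. Fast quantum algorithms for least squares regression and statistic leverage scores. \emph{Theoretical Computer Science}, 657, 2017.

\bibitem{Prakash} A.~Prakash. \emph{Quantum algorithms for linear algebra and machine learning}. PhD thesis, University of California, Berkeley, 2014.

\bibitem{Shao} C.~Shao. Quantum speedup of leverage score sampling and its application. arXiv:2301.06107, 2023.

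\bibitem{SYZ} Z.~Song, J.~Yin and R.~Zhang. Revisiting quantum algorithms for linear regressions: quadratic speedups without data-dependent parameters. arXiv:2311.14823, 2023.

\bibitem{TroppSRHT} J.~A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. \emph{Advances in Adaptive Data Analysis}, 3, 2011.

\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.

\bibitem{WY} K.~Wada and N.~Yoshioka. Copy-scarce learning of ground states. arXiv:2609.38513, 2026.

\bibitem{Woodruff} D.~P. Woodruff. Sketching as a tool for numerical linear algebra. \emph{Foundations and Trends in Theoretical Computer Science}, 10, 2014.

\bibitem{Zhandry} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{CRYPTO}, 2019.

\end{thebibliography}

\end{document}
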